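# Optimal refreshment in the transient regime of the Bouncy Particle Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Bouncy Particle Sampler targets a density proportional to $\exp(-U/\varepsilon)$ from a distant starting point, it is caught in bursts of nearly tangential bounces. Agrawal, Bierkens, Kamatani and Roberts estimated that the best refreshment rate reduces the cost of the descent to order $\varepsilon^{-1/4}$. We determine how much more refreshment can achieve.

We consider the descent between two fixed levels of a smooth potential with positive definite Hessian, in fixed dimension $N\ge2$. Velocities are Gaussian, and we allow every state-independent mixture of autoregressive refreshments with non-negative correlations. The smallest expected number of bounces is of order $\log^2(1/\varepsilon)$. An explicit multiscale refreshment attains this order, and also attains it in gradient evaluations when a Hessian bound is known. With at most $k$ refreshment sizes, the optimal order is $\varepsilon^{-1/(4k+2)}$. If refreshments, which need no gradient, are charged at the same price as bounces, then $\varepsilon^{-1/4}$ is optimal in the whole class.

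## 1 Introduction

The Bouncy Particle Sampler (BPS) [4, 13] moves along straight lines, reflects its velocity in the level sets of the potential, and refreshes the velocity at the times of an independent clock. The refreshment is the part of the algorithm that the user has to design. In this paper we ask how well it can be designed for burn-in.

Our starting point is the work of Agrawal, Bierkens, Kamatani and Roberts [1] on targets proportional to $\exp(-U/\varepsilon)$ with convex $U$. They showed that the BPS *snaps*: once its velocity is tangent to a level set, it bounces at a rate of order $\varepsilon^{-1/2}$ and stops descending. With full refreshments at rate $\rho$, they estimate the cost of the descent as $\rho+\varepsilon^{-1/2}/\rho$, whose minimum is of order $\varepsilon^{-1/4}$ [1, Subsection 3.2]. They also show that snapping disappears if the reflection is replaced by the Forward Event-Chain update [12]. To our knowledge, $\varepsilon^{-1/4}$ has remained the best estimate for the BPS itself.

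Partial refreshment goes back to Horowitz [8]. For the BPS, it was tested numerically with random angles in [4, Section 4.3] and analysed in a high-dimensional limit in [6]. The tuning of full refreshment in high dimension is studied in [3]. More recently, Lu and Luo [10, 11] bounded the gradient complexity of the BPS from a Gaussian start centred at the mode, and Chevallier [5] studied lower bounds in the dimension. These works do not address the cost of snapping.

We keep the reflection and optimise over all state-independent mixtures of partial refreshments. In the setting of Subsections 1.1 and 1.2, we obtain matching upper and lower bounds on the expected cost.

- **(i)** The optimal number of bounces, and of gradient evaluations in the thinning scheme of Subsection 2.3, is of order $\log^2(1/\varepsilon)$.
- **(ii)** With at most $k$ refreshment sizes, the optimal order is $\varepsilon^{-1/(4k+2)}$. Thus ordinary partial refreshment improves the exponent from $1/4$ to $1/6$, but no bounded number of sizes removes the polynomial cost.
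- **(iii)** For bounces and refreshments counted together, the optimal order is $\varepsilon^{-1/4}$. The estimate of [1] is therefore unimprovable in this class as a jump count, although the gradient cost can be far smaller.

Dividing effort equally among dyadic scales is a familiar idea from small-world routing [9] and from blind search, where Dietzfelbinger, Rowe, Wegener and Woelfel [7] proved an optimal bound of order $\log^2 n$. Our construction uses the same idea, but we do not use their results. The proofs rest on occupation estimates for the normal component of the velocity. As in [1], we count bounces by Dynkin's formula.

Section 2 describes the process and its simulation, Section 3 states the results, and Section 4 discusses their scope. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

### 1.1 Setting for the refreshment

The target is $\Pi^\varepsilon(\mathrm dx)\propto\exp(-U(x)/\varepsilon)\,\mathrm dx$ on $\mathbb R^N$. A *refreshment measure* is a finite measure $\nu$ on $(0,\infty]$, with total mass $|\nu|$. At rate $\nu(\mathrm ds)$, the velocity is updated by
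$$
v\longmapsto e^{-s/2}v+(1-e^{-s})^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I_N). \tag{1.1}
$$
We call $\sqrt s$ the *size* of this refreshment, and write $\iota(s)$ for the unit mass at $s$. Full refreshment at rate $\rho$ corresponds to $\nu=\rho\,\iota(\infty)$. The measure may depend on $\varepsilon$, on $U$ and on the starting point, but it does not change during a run.

### 1.2 Problem setup

Throughout, we impose the conditions of [1] on the potential and exclude dimension one.

**Assumption 1.1.** We have $N\ge2$. The function $U\in C^1(\mathbb R^N)$ tends to infinity at infinity and has a single critical point $x^*$. Away from $x^*$, it is $C^3$ with positive definite Hessian.

Fix $\gamma\in(0,1)$ and a point $x_0$ in the interior of the band
$$
B_\gamma=\{x:\gamma\le U(x)-U(x^*)\le\gamma^{-1}\}.
$$
The process starts from $X_0=x_0$ and $V_0\sim\mathcal N(0,I_N)$. Let $\tau$ be the first time that $X_t$ reaches the boundary of $B_\gamma$. We say that a family of samplers *descends* if, as $\varepsilon\to0$, the mean $\mathbb E\tau$ stays bounded and $\mathbb P(U(X_\tau)=U(x^*)+\gamma)\to1$.

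Let $M$ be a bound for $\|\nabla^2U\|$ on $B_\gamma$. Positive constants $c,C$ may depend on $N,U,\gamma,x_0,M$ and may change from line to line. They never depend on $\varepsilon$ or $\nu$.

## 2 The Bouncy Particle Sampler with partial refreshment

### 2.1 The process and its extended generator

Put
$$
n(x)=\frac{\nabla U(x)}{|\nabla U(x)|},\qquad y=v^\top n(x),\qquad w=v-y\,n(x).
$$
Let $P_s$ be the Markov operator of (1.1), which is the Ornstein–Uhlenbeck semigroup acting on $v$. The extended generator is
$$
\mathcal LF=DF+\varepsilon^{-1}|\nabla U|\,y_+\bigl(F(x,v-2yn)-F(x,v)\bigr)+\mathcal RF,
$$
where $D=v^\top\nabla_x$ and $\mathcal R=\int(P_s-I)\,\nu(\mathrm ds)$. Each $P_s$ preserves $\mathcal N(0,I_N)$, so $\Pi^\varepsilon\otimes\mathcal N(0,I_N)$ is invariant for every $\nu$.

### 2.2 Refreshment at each scale

The effective rate at which refreshments move $y$ by an amount $\delta$ is
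$$
\Psi(\delta)=\int\min\{1,s/\delta^2\}\,\nu(\mathrm ds).
$$
This function is continuous and non-increasing, while $\delta^2\Psi(\delta)$ is non-decreasing. For an integer $J\ge0$, define
$$
\delta_j=2^{-j},\qquad a_j=\delta_j\Psi(\delta_j),\qquad S=\sum_{j=0}^Ja_j,\qquad Z=\sum_{j=0}^Ja_j^{-1}. \tag{2.1}
$$

The following picture is informal and is not used in the proofs. Convexity pushes $y$ from negative values towards zero, and snapping occurs when $|y|$ is of order $\sqrt\varepsilon$. At scale $\delta_j$, refreshment is $a_j$ times as fast as this drift, so the density of $y$ grows by a factor of about $1+c/a_j$ from one scale to the next. Keeping the density bounded therefore calls for bounded $Z$. On the other hand, refreshments cause bounces by carrying $y$ across zero, at a total rate of about $S$. Since $SZ\ge(J+1)^2$, the choice $\delta_J\approx\sqrt\varepsilon$ suggests the cost $\log^2(1/\varepsilon)$.

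### 2.3 Computational cost

We simulate bounces by thinning. Store the most recently evaluated gradient $\hat g$ and the distance $\ell$ travelled since that evaluation. Generate proposals at rate
$$
\bar\lambda=\varepsilon^{-1}\bigl(v^\top\hat g+M\ell|v|\bigr)_+. \tag{2.2}
$$
At a proposal, evaluate $\nabla U(x)$, bounce with probability $\varepsilon^{-1}(v^\top\nabla U(x))_+/\bar\lambda$, and reset $(\hat g,\ell)$ to $(\nabla U(x),0)$.

Up to time $\tau$ we have $|\hat g-\nabla U(x)|\le M\ell$, so the simulation is exact. Proposal times are found by solving a quadratic equation. This scheme combines the adaptive thinning of [4] with the distance-based envelope of [10]. A refreshment changes only $v$, and so costs $O(N)$ operations and no gradient.

Let $N_{\rm b}$, $N_{\rm r}$ and $N_{\rm g}$ be the numbers of bounces, refreshments and gradient evaluations up to time $\tau$. Then $N_{\rm b}\le N_{\rm g}$ and $\mathbb EN_{\rm r}=|\nu|\,\mathbb E\tau$. Lower bounds on $N_{\rm b}$ apply to every implementation that evaluates a gradient at each bounce.

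## 3 Optimal cost of the descent

### 3.1 A general upper bound

All our constructions follow from one estimate, proved in Appendix A.1.

**Proposition 3.1.** *There is $c_0>0$ such that the following holds for all sufficiently small $\varepsilon$. Suppose that $\delta_J\ge\sqrt\varepsilon$, that $\nu$ is supported in $[\delta_J^2,\infty]$, and that*
$$
Z\le c_0,\qquad \Lambda:=S+\delta_J\varepsilon^{-1/2}\le\varepsilon^{-1/2}.
$$
*Then*
$$
\mathbb EN_{\rm g}\le C\Lambda,\qquad \mathbb E\tau\le C,\qquad \mathbb P\bigl(U(X_\tau)\ne U(x^*)+\gamma\bigr)\le C\varepsilon\Lambda.
$$

For the rest of this section, fix any $A\ge4/c_0$. Each theorem holds under Assumption 1.1 for all sufficiently small $\varepsilon$. In the lower bounds, the threshold on $\varepsilon$ does not depend on $\nu$.

### 3.2 Unrestricted refreshment sizes

Our main result identifies the best possible order. See Appendices A.2 and B.2 for the proof.

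**Theorem 3.2.**

*(i) Every refreshment measure satisfies $\mathbb EN_{\rm b}\ge c\log^2(1/\varepsilon)$.*

*(ii) Let $J=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$ and*
$$
\nu=A(J+1)\sum_{j=0}^J2^j\,\iota(4^{-j}). \tag{3.1}
$$
*Then the sampler descends and $\mathbb EN_{\rm g}\le CA\log^2(1/\varepsilon)$.*

*Remark 3.1.* Under (3.1), the expected number of refreshments is $O(\varepsilon^{-1/2}\log(1/\varepsilon))$. Suppose that one gradient costs of order $1/\varepsilon$ operations, as for a posterior based on $1/\varepsilon$ observations. Then all the refreshments together are asymptotically cheaper than a single gradient.

### 3.3 A bounded number of sizes

The number of sizes in (3.1) grows as $\varepsilon\to0$, and this is necessary. See Appendices A.2 and B.3 for the proof.

**Theorem 3.3.** *Fix $k\ge1$.*

*(i) If $\nu$ is supported on at most $k$ points, then $\mathbb EN_{\rm b}\ge c\,\varepsilon^{-1/(4k+2)}$.*

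*(ii) Let $J_0=\lfloor\log_2(1/\varepsilon)/(4k+2)\rfloor$ and*
$$
\nu=kA\sum_{l=1}^k4^{lJ_0}\,\iota\bigl(4^{-(2l-1)J_0}\bigr). \tag{3.2}
$$
*Then the sampler descends and $\mathbb EN_{\rm g}\le C_kA\,\varepsilon^{-1/(4k+2)}$, where $C_k$ also depends on $k$.*

*Remark 3.2.* For $k=1$, this is the usual autoregressive refreshment. Its rate is of order $\varepsilon^{-1/3}$, and one minus its correlation is of order $\varepsilon^{1/3}$.

### 3.4 The total number of jumps

Finally, we return to the cost measure of [1], which counts every jump. See Appendices A.2 and B.4 for the proof.

**Theorem 3.4.**

*(i) If $\mathbb EN_{\rm b}\le c\,\varepsilon^{-1/4}$, then $\mathbb EN_{\rm b}\cdot\mathbb EN_{\rm r}\ge c\,\varepsilon^{-1/2}$. Hence every refreshment measure satisfies*
$$
\mathbb E[N_{\rm b}+N_{\rm r}]\ge c\,\varepsilon^{-1/4}.
$$
*For full refreshment at any rate, $\mathbb EN_{\rm b}\ge c\,\varepsilon^{-1/4}$.*

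*(ii) With full refreshment at rate $A\varepsilon^{-1/4}$, the sampler descends and $\mathbb E[N_{\rm g}+N_{\rm r}]\le CA\,\varepsilon^{-1/4}$.*

*Remark 3.3.* By the last assertion of (i), full refreshment costs $\varepsilon^{-1/4}$ even when refreshments are free. The gains in Theorems 3.2 and 3.3 thus require a change in the dynamics.

## 4 Discussion

A refreshment that never uses the gradient can remove the polynomial gradient cost of snapping. Within the class (1.1), it cannot make that cost bounded. The Forward Event-Chain Sampler, whose number of events is tight as $\varepsilon\to0$ [1, Subsection 3.3], therefore keeps an advantage over the best BPS, but only a polylogarithmic one. Our results also show that minimising jumps and minimising gradient evaluations lead to very different tunings.

The theorems concern expected costs in fixed dimension and, as in [1], a fixed level $\gamma$. They do not cover the remaining descent to levels of order $\varepsilon$. The constant $A$ must exceed a threshold that depends on the problem. The lower bounds do not cover state-dependent or time-dependent refreshment, or kernels other than (1.1). Extending them in these directions remains open.

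## Appendix A. Proof of the upper bounds

We first collect facts used in both appendices. On $B_\gamma$, the norm $|\nabla U|$ and the eigenvalues of $\nabla^2U$ lie between positive constants. We have
$$
DU=|\nabla U|\,y,\qquad Dy=\frac{w^\top\nabla^2U\,v}{|\nabla U|},\qquad D|w|^2=-2y\,Dy.
$$
Writing $v=w+yn$ and using Young's inequality gives
$$
Dy\ge c|w|^2-Cy^2,\qquad |Dy|\le C|v|^2. \tag{A.1}
$$
A bounce changes the sign of $y$ and preserves $w$. It therefore does not affect functions that are even in $y$.

The speed $|V_t|$ changes only at refreshments, and by rotational symmetry it has the law of $|V_0|$ at every fixed time. Put $W=e^{|v|^2/5}$. Every test function $F$ below is $C^1$, with $|F|+|DF|$ bounded on the band by a multiple of $W$. Since $(1+|v|)W$ has finite Gaussian mean, Dynkin's formula holds at $\tau\wedge T$ for finite $T$. For bounded $F$, its discounted form holds at $\tau$.

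For $\delta\in(0,\infty]$, define
$$
g_\delta(y)=e^{-y^2/(2\delta^2)},\qquad h_\delta=(1+\delta^{-2})^{1/2}g_\delta,
$$
and define $\zeta=\zeta(\delta,s)>0$ by $1+\zeta^2=e^s(1+\delta^2)$. Then $\zeta^2\ge\delta^2+s$. For $\delta,s\le1$ we also have $\zeta^2\le C(\delta^2+s)$.

Gaussian integration shows that $h_\delta$ has standard Gaussian mean one and that $P_sh_\delta=h_\zeta$. Moreover, $P_s$ updates $y$ and $w$ independently. We shall use the elementary bounds
$$
h_\zeta\le1+\zeta^{-1},\qquad |h_\zeta'|\le\zeta^{-1}+\zeta^{-2},\qquad |y|h_\zeta+y^2|h_\zeta'|\le C(1+|y|). \tag{A.2}
$$

Let $\Sigma_t$ be the compound Poisson process on $[0,\infty]$ with jump measure $\nu$, started at zero. For $\beta\ge1$, put
$$
\mathcal U_\beta=\int_0^\infty e^{-\beta t}\,\mathbb P(\Sigma_t\in\cdot)\,\mathrm dt=\sum_{i\ge0}\frac{\nu^{*i}}{(\beta+|\nu|)^{i+1}}.
$$
This measure has mass $1/\beta$, and the semigroup property gives
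$$
(\beta-\mathcal R)\int P_sF\;\mathcal U_\beta(\mathrm ds)=F. \tag{A.3}
$$
The next estimates are standard for subordinators [2, Chapter III]. We include the short proof.

**Lemma A.1.** *The function $u(\delta)=\mathcal U_\beta([0,4\delta^2])$ satisfies*
$$
\frac{c}{\beta+\Psi(\delta)}\le u(\delta)\le\frac{C}{\beta+\Psi(\delta)},\qquad u(2\delta)\le4u(\delta).
$$

*Proof.* We have $\mathbb P(\Sigma_t>\delta^2)\le\mathbb E\min\{1,\Sigma_t/\delta^2\}\le t\Psi(\delta)$. Integration over $t\le1/(2\beta+2\Psi(\delta))$ gives the lower bound. The upper bound follows from
$$
u(\delta)\le e^4\int e^{-s/\delta^2}\,\mathcal U_\beta(\mathrm ds)=\frac{e^4}{\beta+\int(1-e^{-s/\delta^2})\,\nu(\mathrm ds)}.
$$
By the strong Markov property at the entrance time, any interval of length $4\delta^2$ has mass at most $u(\delta)$. This proves the last claim. ∎

**Lemma A.2.** *Put $d=\min\{1,(y^2+\varepsilon)^{1/2}\}$. If $|F|\le1$, $|\nabla_vF|\le C/d$ and $\|\nabla_v^2F\|\le C/d^2$, then $|\mathcal RF|\le C'(1+|v|^2)\Psi(d)$.*

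*Proof.* For every $\Delta\in\mathbb R^N$,
$$
|F(v+\Delta)-F(v)-\Delta^\top\nabla_vF(v)|\le C|\Delta|^2/d^2.
$$
For $|\Delta|\le d/2$ this is Taylor's theorem, because $d$ is 1-Lipschitz in $v$. Otherwise it follows from the bounds on $F$ and $\nabla_vF$. The increment in (1.1) satisfies $|\mathbb E\Delta|+\mathbb E|\Delta|^2\le Cs(1+|v|^2)$. Hence $|P_sF-F|\le C(1+|v|^2)\min\{1,s/d^2\}$, which we integrate against $\nu$. ∎

### A.1 Proof of Proposition 3.1

Fix $T<\infty$ and write
$$
[F]=\mathbb E\int_0^{\tau\wedge T}F(X_t,V_t)\,\mathrm dt,\qquad \Theta=1+\mathbb E(\tau\wedge T).
$$
We take $c_0\le1/2$, so that $a_j\ge2$ for all $j\le J$.

**Step 1: moments.** Let $\psi=\int(1-e^{-s})\,\nu(\mathrm ds)$. Then $\psi\ge a_0/2\ge1/(2c_0)$. The generator of $P_s$ sends $W$ to
$$
(N/5-3|v|^2/25)\,W\le C-W.
$$
Thus $P_sW-W\le(1-e^{-s})(C-W)$, and so $\mathcal LW\le\psi(C-W)$. Dynkin's formula gives
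$$
[W]\le C\Theta,\qquad \mathbb EW(V_{\tau\wedge T})\le C\psi\Theta. \tag{A.4}
$$

**Step 2: time spent near tangency.** For $0\le j\le J$, put
$$
\omega_j=\frac{a_j}S+\frac1{Za_j}+\mathbf 1_{\{j=J\}},\qquad \alpha_j=\frac1{25}\Bigl(1+\sum_{i>j}\omega_i\Bigr).
$$
Then $\sum_j\omega_j=3$ and $1/25\le\alpha_j\le4/25$. Define
$$
H=\sum_{j=0}^J\omega_je^{\alpha_j|w|^2}h_{\delta_j}(y),\qquad G=\int P_sH\;\mathcal U_1(\mathrm ds).
$$
The function $G$ is non-negative and even in $y$, and $\mathbb EG(x_0,V_0)\le C$. By (A.3) and Dynkin's formula,
$$
[H]\le C+[\,G+|DG|\,]. \tag{A.5}
$$

Gaussian integration gives $P_se^{\alpha_j|w|^2}=C'e^{\alpha'|w|^2}$, with $C'\le C$ and $0\le\alpha'\le\alpha_j$. Let $F=P_s(e^{\alpha_j|w|^2}h_{\delta_j})$ and $\zeta=\zeta(\delta_j,s)$. By (A.1) and (A.2),
$$
\begin{aligned}
F+|DF|&\le Ce^{\alpha_j|w|^2}\bigl(h_\zeta+|v|^2|y|h_\zeta+|v|^2|h'_\zeta|\bigr)\\
&\le CW+C(1+|w|^2)e^{\alpha_j|w|^2}\bigl(h_\zeta+|h'_\zeta|\bigr)\mathbf 1_{\{\zeta<1/2\}}.
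\end{aligned}
$$

If $\zeta<1/2$, choose $p\ge0$ with $\delta_p/4\le\zeta<\delta_p/2$. Then $p<j$ and $s\le\delta_p^2$, and
$$
h_\zeta+|h_\zeta'|\le C\zeta^{-2}g_{2\zeta}\le C\delta_p^{-1}h_{\delta_p}.
$$
By Lemma A.1, the values of $s$ leading to a given $p$ have $\mathcal U_1$-mass at most $C\delta_p/a_p$. Therefore
$$
G+|DG|\le CW+C\sum_{p<J}a_p^{-1}h_{\delta_p}\sum_{j>p}\omega_j(1+|w|^2)e^{\alpha_j|w|^2}.
$$

The choice of the exponents ensures that
$$
\omega_j|w|^2e^{\alpha_j|w|^2}\le25\bigl(e^{\alpha_{j-1}|w|^2}-e^{\alpha_j|w|^2}\bigr).
$$
The inner sum is thus at most $28e^{\alpha_p|w|^2}$. Since $a_p^{-1}\le Z\omega_p$, we obtain $G+|DG|\le CW+CZH$. The quantity $[H]$ is finite, so for small $c_0$, (A.4) and (A.5) give $[H]\le C\Theta$.

We now compare $H$ with $\Psi(d)+1/d$.

- If $|y|>1$, then $\Psi(d)+1/d\le2S$.
- If $\delta_{j+1}<|y|\le\delta_j$ with $j<J$, then $\Psi(d)+1/d\le6a_j/\delta_j\le CS\omega_jh_{\delta_j}$.
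- If $|y|\le\delta_J$, then $\Psi(d)+1/d\le|\nu|+\varepsilon^{-1/2}\le\Lambda/\delta_J\le C\Lambda\omega_Jh_{\delta_J}$. Here we used $|\nu|=\Psi(\delta_J)$.

For $|y|\le1$ we also have $1+|v|^2\le Ce^{\alpha_j|w|^2}$. Consequently,
$$
\bigl[(1+|v|^2)(\Psi(d)+1/d)\bigr]\le C\Lambda\,[W+H]\le C\Lambda\Theta. \tag{A.6}
$$

**Step 3: bounces.** The odd function $F=y/(y^2+\varepsilon)^{1/2}$ satisfies the hypotheses of Lemma A.2, and $|DF|\le C|v|^2/d$. Dynkin's formula and (A.6) yield
$$
2\varepsilon^{-1}\bigl[\,|\nabla U|\,y_+F\,\bigr]\le2+[\,|DF|+|\mathcal RF|\,]\le C\Lambda\Theta.
$$
If $y\ge\sqrt\varepsilon$, then $F\ge2^{-1/2}$. If $0<y<\sqrt\varepsilon$, then $y/\varepsilon\le C/d$. Hence
$$
\varepsilon^{-1}[y_+]\le C\Lambda\Theta. \tag{A.7}
$$

**Step 4: proposals.** By (2.2), there is a constant $C'$ with $\bar\lambda\le C\varepsilon^{-1}(y+C'\ell|v|)_+$. Add $\ell$ and $\hat g$ to the state, and put
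$$
z=2C'\ell(1+|v|^2)^{1/2},\qquad F=\frac{z^2}{z^2+y^2+\varepsilon}.
$$
Along the flow, where $\dot\ell=|v|$, the derivative of $F$ is bounded by $C(1+|v|^2)/d$. For $\ell>0$, $F$ is the logistic function of $\log z^2-\log(y^2+\varepsilon)$. It therefore satisfies the hypotheses of Lemma A.2 uniformly in $\ell$.

Initially $F=0$, and every proposal resets $F$ to zero. By Dynkin's formula and (A.6), the expected sum of the values of $F$ just before proposals is at most $C\Lambda\Theta$. This bounds the expected number of proposals made while $F\ge1/2$.

While $F<1/2$, we have $z<(y^2+\varepsilon)^{1/2}$, and so
$$
\bar\lambda\le C\varepsilon^{-1}\bigl(y+\tfrac12(y^2+\varepsilon)^{1/2}\bigr)_+\le C\varepsilon^{-1}y_++C/d.
$$
By (A.6) and (A.7), the remaining proposals also have expected number at most $C\Lambda\Theta$.

**Step 5: duration.** We have $\mathcal Ry^2=\psi(1-y^2)$ and $|Dy^2|\le CW$. Dynkin's formula and (A.4) give
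$$
\psi\,[1-y^2]\le\mathbb E|V_{\tau\wedge T}|^2+C\Theta\le C(\psi\Theta)^{1/2}+C\Theta.
$$
For $K>0$ we have $y^2\le K|y|+y^4/K^2$, and hence
$$
\Theta-1\le K[\,|y|\,]+C(K^{-2}+\psi^{-1/2})\Theta.
$$
Since $U$ is bounded on the band, (A.7) gives
$$
[\,|y|\,]\le C\bigl(2[(DU)_+]-[DU]\bigr)\le C\varepsilon\Lambda\Theta+C.
$$
Choose $K$ large, then $c_0$ small, and finally $\varepsilon$ small, recalling that $\varepsilon\Lambda\le\sqrt\varepsilon$. We obtain $\Theta\le C$. Letting $T\to\infty$ proves the first two claims.

For the third, note that $U(X_\tau)-U(x_0)\le\int_0^\tau(DU)_+\,\mathrm dt$. The integral has mean at most $C\varepsilon\Lambda$, so Markov's inequality bounds the probability of leaving through the upper level. ∎

### A.2 Proof of part (ii) of Theorems 3.2–3.4

An atom of mass $\mu$ at $4^{-p}$ contributes $\mu2^{-p}2^{-|j-p|}$ to $a_j$.

For (3.1), this gives $A(J+1)\le a_j\le3A(J+1)$. Thus $Z\le1/A$ and $\Lambda\le3A(J+1)^2+2$.

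For (3.2), take $J=2kJ_0$. Every $j\le J$ is within $J_0$ of some $(2l-1)J_0$. Summing geometric series gives $Z\le4/A$ and $S\le3k^2A2^{J_0}$. Also $1\le\delta_J\varepsilon^{-1/2}\le4^k\varepsilon^{-1/(4k+2)}$.

For full refreshment, take $J=\lfloor\frac14\log_2(1/\varepsilon)\rfloor$. Then $a_j=A\varepsilon^{-1/4}2^{-j}$, so $Z\le2/A$ and $\Lambda\le(2A+2)\varepsilon^{-1/4}$.

Proposition 3.1 applies in each case. The bound on refreshments follows from $\mathbb EN_{\rm r}=|\nu|\,\mathbb E\tau$. ∎

## Appendix B. Proof of the lower bounds

Put $b=1+\mathbb EN_{\rm b}$, which we may assume finite. Fix two cut-offs with values in $[0,1]$:

- a $C^1$ function $\chi$ of $U(x)$ that equals one at $x_0$ and vanishes on the boundary of $B_\gamma$, so that $|D\chi|\le C|y|$;
- a smooth radial function $\varphi(w)$, not identically zero, supported in $1\le|w|\le2$.

The existence of $\varphi$ uses $N\ge2$. For a constant $\beta\ge1$, to be fixed in Lemma B.1, write
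$$
\langle F\rangle=\mathbb E\int_0^\tau e^{-\beta t}F(X_t,V_t)\,\mathrm dt.
$$
Stationarity of the speed and the formula for the bounce rate give
$$
\langle(1+|v|)^3\rangle\le C/\beta,\qquad \langle y_+\rangle\le C\varepsilon b. \tag{B.1}
$$
We measure the time spent near tangency by two non-decreasing functions,
$$
m(\delta)=\langle\chi\varphi\,g_\delta\rangle,\qquad \tilde m(\delta)=\langle\chi\varphi\,|y|\,g_\delta\rangle.
$$

### B.1 Occupation estimates

The first lemma expresses that convexity accumulates mass near $y=0$.

**Lemma B.1.** *There are constants $\beta,c_1,C_1$ such that, for $\delta\in(0,1]$, $s\in[0,\infty]$ and $\zeta=\zeta(\delta,s)$,*
$$
\bigl\langle\chi(\beta-\mathcal R)P_s(\varphi h_\delta)\bigr\rangle\ge c_1+c\,\frac{(1+\zeta^2)^{1/2}}{\zeta^3}\bigl(\tilde m(\zeta)-C_1\varepsilon b\bigr).
$$
*The last term is read as zero when $\zeta=\infty$.*

*Proof.* Let $\varphi_s=P_s\varphi$ and $F=P_s(\varphi h_\delta)=\varphi_sh_\zeta$. This function is even in $y$, and its Gaussian mean is $2c_1:=\mathbb E\varphi>0$. Since $\chi$ vanishes at the exit time, Dynkin's formula gives
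$$
\langle\chi(\beta-\mathcal R)F\rangle=2c_1+\langle D(\chi F)\rangle.
$$

The functions $\varphi_s$ are radial with uniformly bounded second derivatives, so $|D\varphi_s|\le C|y||v|^2$. Also $|\varphi_s-\varphi|\le C\min\{1,s\}\le C\min\{1,\zeta^2\}$. By (A.1) and (A.2),
$$
D(\chi F)\ge\chi\varphi\,h_\zeta'\,Dy-C(1+|v|)^3.
$$
On the support of $\varphi$ we have $Dy\ge c-Cy^2$ and $|Dy|\le C+Cy^2$. The derivative $h'_\zeta$ has the sign of $-y$. Using (A.2) again, we get
$$
D(\chi F)\ge c\,\chi\varphi|h'_\zeta|-C|h'_\zeta|\mathbf 1_{\{y>0\}}-C(1+|v|)^3.
$$
Now $|h_\zeta'|=(1+\zeta^2)^{1/2}\zeta^{-3}|y|g_\zeta$. Apply (B.1), and choose $\beta$ so large that the last term contributes at least $-c_1$. This is possible because none of the preceding constants depends on $\beta$. ∎

From now on $\beta$ is fixed and $\mathcal U=\mathcal U_\beta$. The second lemma expresses that mass near $y=0$ produces bounces.

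**Lemma B.2.** *For $\delta\in(0,1]$,*
$$
\frac{m(\delta/2)}\delta+\int\min\{1,s/\delta^2\}\,m\bigl(\zeta(\delta,s)/2\bigr)\,\nu(\mathrm ds)\le Cb\Bigl(1+\frac{\varepsilon\Psi(\delta)}\delta\Bigr).
$$

*Proof.* Let $F=\Phi(y/\delta-1)$, where $\Phi$ is the standard normal distribution function. A bounce changes $F$ by at most one. Dynkin's formula for $e^{-\beta t}\chi F$ therefore gives
$$
\langle\chi DF\rangle+\langle\chi\mathcal RF\rangle\le Cb.
$$
By (A.1), $DF\ge c\,\delta^{-1}\varphi g_{\delta/2}-C$.

Put $\omega=\min\{1,s/\delta^2\}$, $r=e^{-s/2}$ and $\theta=\delta/(\delta^2+1-r^2)^{1/2}$. Then $\delta/\zeta=r\theta$, and
$$
P_sF=\Phi(y/\zeta-\theta),\qquad c\,\omega\le1-\theta\le1-r\theta\le C\omega.
$$
The arguments of $\Phi$ in $P_sF$ and $F$ differ by $(1-\theta)-(1-r\theta)y/\delta$.

For a small constant $c'$ and $y\le c'\delta$, this difference is at least $c\,\omega$. In that case
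$$
P_sF-F\ge c\,\omega\,\Phi'(|y|/\zeta+2)\ge c\,\omega\,g_{\zeta/2}.
$$
For $y>c'\delta$ we have $P_sF-F\ge-C\omega y/\delta$ and $g_{\zeta/2}\le y/(c'\delta)$. Thus, for all $y$,
$$
P_sF-F\ge c\,\omega\,g_{\zeta/2}-C\omega\,y_+/\delta.
$$
Integrate against $\nu$ and use (B.1). ∎

Define
$$
\delta_*=\min\{\delta\ge\sqrt\varepsilon:\varepsilon\Psi(\delta)\le\delta\}.
$$
The next proposition shows, in particular, that an efficient refreshment has $\Psi(\delta)$ within a factor $Cb$ of $1/\delta$ over a long range of scales.

**Proposition B.3.** *There are constants $c_*,c_2,K$ such that the following statements hold whenever $b\le c_*\varepsilon^{-1/4}$.*

*(i) We have $\Psi(1)\le Cb$ and $\delta_*\le C(\varepsilon b)^{1/3}$. For $\delta_*\le\delta\le1/2$,*
$$
\frac{m(\delta)}\delta+\int\min\{1,s/\delta^2\}\,m\bigl(\max\{\delta,\sqrt s/2\}\bigr)\,\nu(\mathrm ds)\le Cb. \tag{B.2}
$$
*In particular, $m(\delta)\Psi(\delta)\le Cb$.*

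*(ii) For $Kb\delta_*\le\delta\le1$, with $\zeta=\zeta(\delta,s)$,*
$$
\frac{m(\delta)}\delta\ge c+c\int\zeta^{-3}\tilde m(\zeta)\,\mathcal U(\mathrm ds),\qquad \delta\Psi(\delta)\le Cb. \tag{B.3}
$$

*(iii) For $\delta_*\le z\le c_2/b$, we have $z\,\nu((z^2,\infty])\ge c/b$.*

*All three ranges are non-empty.*

*Proof.* Put $q(\delta)=\langle\chi\varphi h_\delta\rangle$ and $q_*=c_1/(2\beta)$. For $\delta\le1$ we have $m(\delta)/\delta\le q(\delta)\le\sqrt2\,m(\delta)/\delta$. Integrating Lemma B.1 against $\mathcal U$ and using (A.3) gives
$$
q(\delta)\ge2q_*+c\int\frac{(1+\zeta^2)^{1/2}}{\zeta^3}\bigl(\tilde m(\zeta)-C_1\varepsilon b\bigr)\,\mathcal U(\mathrm ds). \tag{B.4}
$$

(i) Note that $\varepsilon b\le\varepsilon b^4\le c_*^4$. For small $c_*$, (B.4) shows that $q\ge q_*$ on $[1/2,1]$. Lemma B.2 at $\delta=1$ then gives $c\Psi(1)\le Cb+C\varepsilon b\Psi(1)$, so $\Psi(1)\le Cb$. Hence $\Psi(\delta)\le Cb/\delta^2$ for $\delta\le1$, which bounds $\delta_*$. Lemma B.2 at $2\delta$ gives (B.2).

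We also obtain $b\delta_*\le Cc_*^{4/3}$. The constants $K,c_2$ chosen below do not change when $c_*$ is decreased, so the ranges can be made non-empty.

(ii) Suppose that $Kb\delta_*\le\delta\le1$ and $q(\delta)\ge q_*$. Separate the region $|y|\le\delta_*$ and use (B.2). For large $K$, this gives
$$
\tilde m(\delta)\ge\delta_*\bigl(m(\delta)-e^{1/2}m(\delta_*)\bigr)\ge\Bigl(\frac{q_*K}{\sqrt2}-C\Bigr)b\delta_*^2\ge2C_1\varepsilon b.
$$
Since $\zeta\ge\delta$, the difference $\tilde m(\zeta)-C_1\varepsilon b$ in (B.4) is then at least $\tilde m(\zeta)/2$. In particular, $q(\delta)\ge2q_*$.

The continuous function $q$ thus takes no value in $[q_*,2q_*)$ on $[Kb\delta_*,1]$. As $q(1)\ge q_*$, the preceding argument applies on the whole interval. This proves the first inequality in (B.3). The second follows from the first and from (i).

(iii) Put $\delta=K'bz$, where $K'\ge2\max\{K,1\}$ is chosen below. We then take $c_2\le1/4$ so that $\delta\le K'c_2$ is small. Let $t_1$ solve $\zeta(z,t_1)=\delta$, and define
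$$
F=\int_0^{t_1}P_t(\varphi h_z)\,\mathrm dt,\qquad \bar m=\frac1\delta\int_z^\delta m(a)\,\mathrm da.
$$
By (ii), $\bar m\ge m(\delta/2)/2\ge c\delta$. We bound $\langle\chi(\beta-\mathcal R)F\rangle$ from both sides, with constants independent of $K'$.

For the lower bound, substitute $a=\zeta(z,t)$, so that $\mathrm dt=2a\,\mathrm da/(1+a^2)$. Lemma B.1 gives
$$
\langle\chi(\beta-\mathcal R)F\rangle\ge c\int_z^\delta a^{-2}\tilde m(a)\,\mathrm da-C\varepsilon b/z.
$$
We use the pointwise inequality
$$
\frac1\delta\int_z^\delta g_a\,\mathrm da\le C\int_z^\delta a^{-2}|y|g_a\,\mathrm da+Cg_z.
$$
Its left side is at most one. If $|y|\le z$, the last term suffices. If $z<|y|\le\delta/2$, the integral over $[|y|,2|y|]$ suffices. If $|y|>\delta/2$, then $|y|/a^2\ge1/(2\delta)$. Since $m(z)\le Cbz$ and $\varepsilon/z\le z$, we conclude that
$$
\langle\chi(\beta-\mathcal R)F\rangle\ge c\,\bar m-Cbz. \tag{B.5}
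$$

For the upper bound, $|\varphi_t-\varphi|\le Ca^2$ implies
$$
\langle\chi P_t(\varphi h_z)\rangle\le C\bigl(m(a)/a+a\bigr).
$$
Hence $\langle\chi F\rangle\le C(\delta\bar m+\delta^3)\le C\delta\bar m$. For $s>z^2$ we use $F-P_sF\le F$. For $s\le z^2$ we use
$$
F-P_sF\le\int_0^sP_t(\varphi h_z)\,\mathrm dt,
$$
in which $z\le a\le2z$. By (i), these small values of $s$ contribute at most
$$
Cz^2\Psi(z)\Bigl(\frac{m(2z)}z+z\Bigr)\le Cz\,m(2z)\Psi(2z)+Cz\Psi(1)\le Cbz.
$$

Comparison with (B.5) gives
$$
c\,\bar m\le Cbz+C\bigl(\beta+\nu((z^2,\infty])\bigr)\delta\bar m.
$$
Here $bz=\delta/K'\le C\bar m/K'$. Choose $K'$ large to absorb the first term, and then $c_2$ small to absorb the term containing $\beta$. This leaves $\delta\,\nu((z^2,\infty])\ge c$, as required. ∎

### B.2 Proof of Theorem 3.2(i)

Put $L=\log(1/\varepsilon)$. It suffices to show $b\ge cL^2$, so we may assume $b\le L^2$.

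Let $J=\lfloor\frac18\log_2(1/\varepsilon)\rfloor$. For small $\varepsilon$, Proposition B.3 applies and $\delta_{2J}\ge Kb\delta_*$. Write $m_j,\tilde m_j,u_j$ for the values of $m,\tilde m,u$ at $\delta_j$, and put $q_j=m_j/\delta_j$. There is a constant $Q_0>0$ such that, for $1\le j\le2J$,
$$
Q_0\le q_j\le Cb,\qquad c/b\le u_j/\delta_j\le Cb. \tag{B.6}
$$
The first pair of bounds follows from (B.2) and (B.3). For the second, use Lemma A.1 and $c/b\le\delta_j(\beta+\Psi(\delta_j))\le Cb$. Here the lower bound comes from Proposition B.3(iii) when $\delta_j\le c_2/b$, and from the term $\beta$ otherwise.

If $1\le p\le j$ and $\delta_p^2<s\le4\delta_p^2$, then $\delta_p\le\zeta(\delta_j,s)\le C\delta_p$. Thus (B.3) implies
$$
q_j\ge c\sum_{p=1}^j(u_p-u_{p+1})\,\delta_p^{-3}\tilde m_p. \tag{B.7}
$$
For an arbitrary $\nu$, the sequences in (B.7) can be irregular, so we group the scales before comparing (B.7) with (B.2).

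**Step 1: runs.** Starting from $j=1$, divide the integers into consecutive *runs* until $J$ is covered. The run $I=\{j,\dots,i\}$ starting at $j$ ends at the first $i\ge j$ with
$$
m_{i+1}\le2^{-(i+1-j)/20}m_j.
$$
By (B.6), its length satisfies $|I|\le C\log L$. All indices used are therefore at most $2J$.

For $p\in I$ we have $m_p\ge2^{-(p-j)/20}m_j$. In particular, $m_i-m_{i+1}\ge c\,2^{-|I|/20}m_j$. Since $g_\delta-g_{\delta/2}\le C|y|g_\delta/\delta$, it follows that
$$
m_p\ge2^{-|I|/20}m_j,\qquad \tilde m_p\ge\tilde m_i\ge c\,2^{-|I|/20}\delta_im_j\qquad(p\in I). \tag{B.8}
$$

**Step 2: a long block of runs.** Label the run starting at $j$ by the integer $a\ge0$ for which
$$
2^aQ_0\le\min_{j\le p\le2J}q_p<2^{a+1}Q_0.
$$
The labels are non-decreasing along the runs, and $2^a\le CL^2$. The runs have total length at least $J$, and $\sum_a2^{-a/4}<\infty$. Hence, for some $a$, the runs with label $a$ have total length at least $c\,2^{-a/4}L$.

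Keep these runs except the last, and put $Q=2^aQ_0$. The retained runs cover a block $\{j_-,\dots,i_+\}$ of length
$$
L'\ge c\,2^{-a/4}L\ge c\sqrt L, \tag{B.9}
$$
because the discarded run has length $O(\log L)$. Throughout the block, $q_p\ge Q$. The label of the discarded run shows that $q_{j_*}<2Q$ for some $j_*\in(i_+,2J]$. All sums over runs below are restricted to this block.

**Step 3: steep runs.** For a run $I=\{j,\dots,i\}$, put $k=k(I)=j+\lfloor2(|I|-1)/5\rfloor$. Up to absolute constant factors,
$$
\delta_j\asymp2^{2|I|/5}\delta_k,\qquad \delta_i\asymp2^{-3|I|/5}\delta_k. \tag{B.10}
$$
Call the run *steep* if $u_{i+1}\le2^{-4/5}u_k$.

By Lemma A.1, $u_j/u_{i+1}\le2^{2|I|}$ for every run. If the run is not steep, then
$$
u_j/u_{i+1}\le4^{k-j}2^{4/5}\le2^{4|I|/5}.
$$
On the other hand, (B.6) gives $u_{j_-}/u_{i_++1}\ge c\,2^{L'}/b^2$. If $L''$ is the total length of the steep runs, then
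$$
2L''+\tfrac45(L'-L'')\ge L'-C\log L.
$$
By (B.9), $L''\ge L'/10$ for small $\varepsilon$.

Apply (B.7) at $j_*$, keeping only the terms $k\le p\le i$ of each steep run. By (B.8), such a run contributes at least $c\,u_k\delta_k^{-3}\,2^{-|I|/20}\delta_i\,Q\delta_j$. Using (B.10) and $q_{j_*}<2Q$, we get
$$
\sum_{I\text{ steep}}2^{-|I|/4}\,\frac{u_k}{\delta_k}\le C. \tag{B.11}
$$

**Step 4: the bounces caused by the block.** For $z\in(0,\infty]$, define
$$
\Gamma(z)=\sum_I2^{7|I|/20}\,\delta_k\min\{1,z^2/\delta_k^2\}.
$$
We claim that $\Gamma(\delta_p)\le Cm_p/Q$ for every $p$ in the block. Indeed, (B.10) gives the following bounds.

- A run with $j>p$ contributes at most $C\delta_j$. These contributions sum to at most $C\delta_p$.
- A run with $i<p$ contributes at most $C\delta_p^2/\delta_i$. These also sum to at most $C\delta_p$.
- The run containing $p$ contributes at most $C2^{-|I|/20}\delta_j$, which is at most $Cm_p/Q$ by (B.8).

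Since $\delta_p\le m_p/Q$, the claim follows.

Put $\delta=\delta_{i_+}$. Given $s$, let $p$ be the smallest index in the block with $\delta_p\le\max\{\delta,\sqrt s/2\}$. Then
$$
\Gamma(\sqrt s)\le16\min\{1,s/\delta^2\}\,\Gamma(\delta_p).
$$
For $\sqrt s\le\delta$, this holds because $\Gamma$ is quadratic on $(0,\delta]$. Otherwise, either $\sqrt s<4\delta_p$, or $p=j_-$ and $\Gamma(\delta_p)=\Gamma(\infty)$.

The claim and (B.2) now give $\int\Gamma(\sqrt s)\,\nu(\mathrm ds)\le Cb/Q$. Also $\Gamma(\infty)=\Gamma(\delta_{j_-})\le C/Q$. By Lemma A.1,
$$
\sum_I2^{7|I|/20}\,\frac{\delta_k}{u_k}\le C\Bigl(\beta\,\Gamma(\infty)+\int\Gamma(\sqrt s)\,\nu(\mathrm ds)\Bigr)\le\frac{Cb}Q. \tag{B.12}
$$

**Step 5: conclusion.** The Cauchy–Schwarz inequality, applied to (B.11) and (B.12), gives
$$
\frac{L'}{10}\le\sum_{I\text{ steep}}|I|\le C\sum_{I\text{ steep}}2^{|I|/20}\le C\sqrt{b/Q}.
$$
By (B.9), $b\ge c\,Q(L')^2\ge c\,2^{a/2}L^2\ge cL^2$. ∎

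In particular, $b\le2\,\mathbb EN_{\rm b}$ for small $\varepsilon$, uniformly in $\nu$. It therefore suffices to prove the remaining bounds with $b$ in place of $\mathbb EN_{\rm b}$.

### B.3 Proof of Theorem 3.3(i)

We may assume $b\le\varepsilon^{-1/6}$. Then Proposition B.3 applies, and $b\delta_*\le C\varepsilon^{1/9}$.

Let $R=C_2b^2$ with $C_2$ large. If $z\ge\delta_*$ and $Rz\le c_2/b$, parts (ii) and (iii) of that proposition give
$$
\nu\bigl((R^2z^2,\infty]\bigr)\le\Psi(Rz)\le\frac{Cb}{Rz}<\frac c{bz}\le\nu\bigl((z^2,\infty]\bigr). \tag{B.13}
$$
Thus $\nu$ has a size in $(z,Rz]$.

Put $z_l=R^l\sqrt\varepsilon$, and suppose that $z_k\le c_2/b$. We first show that $\delta_*\le z_1$ and that $\nu$ has a size in $(0,z_1]$. If $\delta_*=\sqrt\varepsilon$, this follows from (B.13).

Otherwise, $\Psi(\delta_*)=\delta_*/\varepsilon>1/\delta_*$. Put $z'=K''b\delta_*$, with $K''\ge K$ so large that (B.3) gives $\Psi(z')\le1/\delta_*$. Some size is smaller than $z'$, since otherwise $\Psi(z')$ and $\Psi(\delta_*)$ would both equal $|\nu|$. Moreover,
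$$
\delta_*/\varepsilon=\Psi(\delta_*)\le(K''b)^2\Psi(z')\le(K''b)^2/\delta_*.
$$
Hence $\delta_*\le z'\le(K''b)^2\sqrt\varepsilon\le z_1$, provided $C_2\ge(K'')^2$.

By (B.13), each of $(z_1,z_2],\dots,(z_{k-1},z_k]$ also contains a size. By Proposition B.3(iii), so does $(z_k,\infty]$. This makes $k+1$ sizes, a contradiction.

Therefore $z_k>c_2/b$, that is, $C_2^kb^{2k+1}>c_2\varepsilon^{-1/2}$. ∎

### B.4 Proof of Theorem 3.4(i)

If $b>c_*\varepsilon^{-1/4}$, all the assertions hold with a sufficiently small $c$. Suppose then that Proposition B.3 applies.

If $|\nu|\le\varepsilon^{-1/2}$, then $\delta_*=\sqrt\varepsilon$, and part (iii) at $z=\sqrt\varepsilon$ gives
$$
b\,|\nu|\ge c\,\varepsilon^{-1/2}.
$$
This inequality is immediate if $|\nu|>\varepsilon^{-1/2}$. By part (ii), $\mathbb E\tau\ge m(1)\ge c$, so $\mathbb EN_{\rm r}\ge c|\nu|$. The bound on the product follows, and it implies the bound on the sum.

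For full refreshment, part (i) gives $|\nu|=\Psi(1)\le Cb$. Hence $b^2\ge c\,\varepsilon^{-1/2}$. ∎
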